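# A short proof of the sigmoidal learning law in deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network with one hidden layer, trained from small random weights, acquires the singular modes of its environment in order of strength, each along a sigmoid. This law underlies the theory of semantic development of Saxe, McClelland and Ganguli, who derived it for decoupled, balanced weights and supported its extension to random weights by simulation. Why should random weights, which are neither decoupled nor balanced, obey it? We answer this question by dividing the weights by their predicted amplitudes. After a Gram–Schmidt correction, the quotient starts as an orthonormal frame, and one sum-of-squares identity shows that it barely moves. The proof uses only linear algebra and scalar differential inequalities. It describes both weight matrices uniformly over all time, for every hidden width, and it allows the repeated singular values that hierarchical data produce.

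---

Neural networks often learn in stages, even when the environment is fixed and every weight update is small. Saxe, McClelland and Ganguli [1], building on [2], traced this behavior to a single law: each mode in the singular value decomposition (SVD) of the input-output correlations is learned independently, along a sigmoid whose timing is set by its singular value. Their accounts of progressive differentiation, illusory correlations and inductive projection all rest on it.

The law makes two assertions. The sigmoids solve the learning equations exactly, and a network started from small random weights follows them. The first is a brief calculation. The second contains the difficulty, because random weights couple the modes and make the two layers unequal. In [1] it is argued informally and checked numerically.

Rigorous work has mainly taken two routes. One solves a matrix Riccati equation and then extracts the small-weight asymptotics of the solution [3–7]. Recent accounts are those of Min and Vidal [6], for a symmetric model, and Martin, Bach and Biroli [7], for a network with one layer initially zero and the other a scaled orthonormal frame. This route needs the imbalance between the layers to be a multiple of the identity, which independent random weights do not provide. The other route, taken by Ye and Du [8] and Jiang, Chen and Ding [9], admits random weights. It tracks signal, imbalance and error blocks through several phases, and obtains convergence and the plateaus between transitions. Closest in its conclusion is the work of Simon et al. [10], who argued informally, for a symmetric model, that a generic small initialization behaves like a decoupled one obtained from it by QR factorization.

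Here we prove both assertions without solving any matrix differential equation and without treating the transitions one at a time. One estimate covers all modes, all plateaus and all transitions. We first state the theorem and the identity behind it, and then draw its consequences. The complete proof is in the Supplementary Material.

## The Network and Its Learning Dynamics

The network has $N_1$ inputs, $N_2$ hidden units and $N_3$ outputs, and computes $\hat y=W_2W_1x$. We work with the continuous-time equations of [1], with white inputs and with time measured in units of the time constant $\tau$. If $\Sigma\neq0$ is the input-output correlation matrix, they read

$$
\dot W_1=W_2^T\Delta,\qquad \dot W_2=\Delta W_1^T,\qquad \Delta=\Sigma-W_2W_1. \tag{1}
$$

This is gradient flow on $L=\frac12\|\Delta\|^2$. All matrix norms are Frobenius norms.

Write an SVD as $\Sigma=\sum_{\alpha=1}^r s_\alpha u_\alpha v_\alpha^T$, with $s_1\ge\dots\ge s_r>0$. The network can represent $k=\min(N_2,r)$ modes. Let $U_k$ and $V_k$ hold the first $k$ singular vectors, and let $S_k=\operatorname{diag}(s_1,\dots,s_k)$. Let $\gamma$ be the smallest distance between distinct members of $\{s_1,\dots,s_r,0\}$.

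## Learning from Small Weights

### The sigmoidal law

Given initial strengths $a_\alpha^0>0$, let $A(t)$ be the $k\times k$ diagonal matrix with entries

$$
a_\alpha(t)=\frac{s_\alpha e^{2s_\alpha t}}{e^{2s_\alpha t}-1+s_\alpha/a_\alpha^0}. \tag{2}
$$

Given also an $N_2\times k$ matrix $R$ with $R^TR=I$, define the *decoupled trajectory*

$$
\overline W_1=R\sqrt{A}\,V_k^T,\qquad \overline W_2=U_k\sqrt{A}\,R^T,\qquad\text{so that}\quad \overline W_2\overline W_1=U_kAV_k^T. \tag{3}
$$

**Theorem.**

*(a) Every decoupled trajectory solves (1) exactly.*

*(b) Let $W_1(0)=\epsilon B_1$ and $W_2(0)=\epsilon B_2$. Suppose that, for some SVD of $\Sigma$, the vectors*

$$
p_\alpha=\tfrac12\,(B_1v_\alpha+B_2^Tu_\alpha),\qquad \alpha=1,\dots,k,
$$

*are linearly independent. Then there are an SVD of $\Sigma$, a matrix $R$ with $R^TR=I$, and positive numbers $c_1,\dots,c_k,C$, all independent of $\epsilon$, such that the decoupled trajectory with $a_\alpha^0=\epsilon^2c_\alpha$ satisfies*

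$$
\sup_{t\ge0}\Big(\|W_1(t)-\overline W_1(t)\|+\|W_2(t)-\overline W_2(t)\|\Big)\le C\epsilon^{\gamma/(3s_1)} \tag{4}
$$

*for all sufficiently small $\epsilon>0$.*

The map $(B_1,B_2)\mapsto(p_1,\dots,p_k)$ is linear and onto, and $k\le N_2$. The hypothesis therefore holds almost surely whenever $(B_1,B_2)$ has a density.

When the positive singular values are distinct, $R$ is the Gram–Schmidt orthonormalization of $p_1,\dots,p_k$, and $c_\alpha$ is the squared distance from $p_\alpha$ to the span of its predecessors. This is the two-layer form of the prescription in [10]. When singular values repeat, the initial weights also select the singular vectors.

In [1] the weights are first written with an arbitrary invertible matrix in place of $R$. That form lists factorizations of the same map, but it does not solve (1) in general. In the scalar case, conservation of $w_1^2-w_2^2$ rules out $w_1=q\sqrt a$, $w_2=\sqrt a/q$ with nonconstant $a$ unless $q^2=1$. The orthogonal form (3) is the one that [1] asserts for small weights.

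### Dividing out the sigmoids

A direct perturbation argument fails. An error can grow like $e^{s_1t}$, and this factor is of order $\epsilon^{-s_1/s_k}$ by the time the last mode is learned.

Instead we measure each mode relative to its own predicted size. After a small triangular correction, we write the hidden vectors of the $k$ modes as the columns of $X\sqrt A$. The theorem then amounts to saying that $X$ stays near its initial value $R$. Up to a small forcing term, (1) becomes

$$
\dot X=-XAF,\qquad F=X^TX-I.
$$

The growth term has cancelled, and every orthonormal frame is a rest point. Moreover, this equation gives

$$
\frac{d}{dt}\|F\|^2=-4\,\big\|XF\sqrt A\big\|^2\le0,
$$

whatever the current strengths $A(t)$ may be. Errors therefore accumulate only polynomially in time. The forcing is a positive power of $\epsilon$ and learning lasts a time of order $\ln(1/\epsilon)$, so $X$ hardly moves.

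### Stage-like transitions

For small $\epsilon$, Eq. (2) can be written as

$$
a_\alpha(t)=\frac{s_\alpha}{1+e^{-2s_\alpha(t-t_\alpha)}},\qquad t_\alpha=\frac1{s_\alpha}\ln\frac1\epsilon+\frac1{2s_\alpha}\ln\frac{s_\alpha}{c_\alpha}+o(1).
$$

By (4), a randomly initialized network learns mode $\alpha$ around time $t_\alpha$, in a transition whose duration stays bounded as $\epsilon\to0$. The draw of the initial weights only shifts the transition by an amount of order one.

### Hidden representations and behavior

Eq. (4) also gives, uniformly in time,

$$
W_1^TW_1=V_kAV_k^T+o(1),\qquad (W_2W_1)^T(W_2W_1)=(W_1^TW_1)^2+o(1).
$$

These are the relations for neural and behavioral similarity found in [1]. If $N_2\ge r$, the hidden similarity matrix after learning is $(\Sigma^T\Sigma)^{1/2}+o(1)$, whose leading term does not depend on the initial weights.

## Discussion

Part (a) is the calculation of [1, 2] run backwards, and we claim nothing new for it. The simplification lies in part (b). Compared with the Riccati route, there is no closed form to derive and no block inverse to estimate. Compared with the phase-by-phase route, there is no smallest singular value to track and no handover from a growth phase to a fitting phase. The conclusion also gives the shape of each transition and one fixed hidden frame $R$. On the other hand, [8, 9] treat discrete steps and give explicit dependence on dimension. We do neither, and we have not optimized the exponent in (4).

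Several ingredients are borrowed. The conservation law is standard [2, 11], and the sum and difference variables are those of Ye and Du [8]. Conjugating a triangular matrix so that it tends to the identity is the device in Wilkinson's convergence proof for the QR algorithm [12]. With $A=I$, the equation for $X$ is the continuous form of a classical orthogonalization iteration [13]. The argument that the weights stay in place after learning is that of Łojasiewicz [14, 15], and we prove the case of his inequality that it needs. To our knowledge, the new step is the division by the sigmoids, which reduces the whole course of learning to that orthogonalization flow.

---

# Supplementary Material

## Learning from Small Weights

### The exact solution

The functions (2) satisfy $\dot a_\alpha=2a_\alpha(s_\alpha-a_\alpha)$, that is,

$$
\tfrac{d}{dt}\sqrt A=\sqrt A\,(S_k-A). \tag{S1}
$$

Substituting (3) into the right-hand sides of (1) gives $R\sqrt A(S_k-A)V_k^T$ and $U_k(S_k-A)\sqrt A\,R^T$. By (S1) these are the derivatives of $\overline W_1$ and $\overline W_2$. This proves (a).

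For (b), take $\epsilon$ small and set

$$
\delta=\epsilon^{\gamma/s_1}\ge\epsilon,\qquad t_*=\frac{2}{s_k}\ln\frac1\epsilon .
$$

Constants, written $C$ or $O(\cdot)$, depend only on $\Sigma,B_1,B_2$. In the next three subsections, all estimates are uniform on $0\le t\le t_*$.

### Sum and difference of the layers

Pad $\Sigma$ and the weights with zeros so that $N_1=N_3=N$. The added weights stay zero under (1). Write $\Sigma=USV^T$ with square factors and $s_\alpha=0$ for $\alpha>r$, and define

$$
P=\tfrac12(W_1V+W_2^TU),\qquad Q=\tfrac12(W_1V-W_2^TU),
$$

$$
H=PP^T+QQ^T,\qquad D=PQ^T+QP^T.
$$

Then $W_1W_1^T=H+D$ and $W_2^TW_2=H-D$. By (1), both of these matrices have derivative $W_2^T\Delta W_1^T+W_1\Delta^TW_2$. Hence $D$ is constant, and $D=O(\epsilon^2)$. Equations (1) become

$$
\dot P=PS-HP+DQ,\qquad \dot Q=-QS-HQ+DP. \tag{S2}
$$

We have $H\succeq0$, $\;2\operatorname{tr}(P^TDQ)=\|D\|^2$, and $\operatorname{tr}(P^THP)\ge\|P^TP\|^2\ge\|P\|^4/N$. Therefore

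$$
\tfrac d{dt}\|Q\|^2\le\|D\|^2,\qquad \tfrac d{dt}\|P\|^2\le2s_1\|P\|^2-\tfrac2N\|P\|^4+\|D\|^2 .
$$

In particular the solution exists for all time. On $[0,t_*]$ we obtain

$$
Q=O(\epsilon),\qquad \|P\|\le C\min(1,\epsilon e^{s_1t})\le C\delta e^{\gamma t}, \tag{S3}
$$

where the last step uses $\min(1,x)\le x^{\gamma/s_1}$.

### Orthogonalizing the initial modes

Group the first $r$ columns of $P(0)/\epsilon$ by equal singular value. From each column, subtract its orthogonal projection onto the span of all earlier groups.

Within a group, we may apply the same orthogonal change of basis to the $u_\alpha$ and the $v_\alpha$. This gives another SVD, preserves the span of the group, and multiplies its block of residuals on the right by that orthogonal matrix. Choose the matrix of right singular vectors of the block. The residuals in the group are then orthogonal, with nonincreasing lengths. Fix this SVD from now on; (S2) and (S3) hold for any choice.

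By hypothesis, if a group ends at column $n\le r$, the first $n$ columns span a space of dimension $\min(n,k)$. So exactly the first $k$ of the $r$ residuals are nonzero. Let $c_1,\dots,c_k$ be their squared lengths, and let the columns of $R$ be their directions.

The subtractions amount to right multiplication by a matrix $T$, independent of $\epsilon$, with unit diagonal. An off-diagonal entry $T_{\alpha\beta}$ can be nonzero only if $s_\alpha>s_\beta$. Hence

$$
T_t:=e^{-St}\,T\,e^{St}=I+O(e^{-\gamma t}),\qquad \dot T_t=T_tS-ST_t.
$$

Put $Y=PT_t$. By (S2) and (S3),

$$
Y=P+O(\delta),\qquad \dot Y=YS-HY+O(\epsilon^3). \tag{S4}
$$

Since $H\succeq0$, each column of $Y$ satisfies

$$
\|y_\alpha(t)\|\le e^{s_\alpha t}\|y_\alpha(0)\|+C\epsilon^3\int_0^te^{s_\alpha t'}\,dt'.
$$

For $\alpha>r$ this is $O(\epsilon)$, because $s_\alpha=0$. For $k<\alpha\le r$ it is also $O(\epsilon)$, because $y_\alpha(0)=0$ and $e^{s_\alpha t_*}\le\epsilon^{-2}$. Writing $Y_k$ for the first $k$ columns of $Y$, and recalling that $P$ is bounded, we get

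$$
P=[\,Y_k\;\;0\,]+O(\delta),\qquad H=Y_kY_k^T+O(\delta). \tag{S5}
$$

### Dividing out the sigmoids

Take $a_\alpha^0=\epsilon^2c_\alpha$ and define

$$
X=Y_kA^{-1/2},\qquad F=X^TX-I.
$$

Then $X(0)=R$ and $F(0)=0$. Since $a_\alpha^0\le a_\alpha\le s_\alpha$, we have $A=O(1)$ and $A^{-1/2}=O(1/\epsilon)$.

As long as $\|F\|\le1$, the matrix $X$ is bounded, and (S1), (S4) and (S5) give

$$
\begin{aligned}
\dot X&=XS_k-HX-X(S_k-A)+O(\epsilon^2)\\
&=XA-XAX^TX+O(\delta)\\
&=-XAF+O(\delta).
\end{aligned} \tag{S6}
$$

Because $F$ commutes with $X^TX$, we have $\operatorname{tr}(FX^TXAF)=\|XF\sqrt A\|^2$. Thus

$$
\tfrac d{dt}\|F\|^2=4\operatorname{tr}(FX^T\dot X)\le-4\big\|XF\sqrt A\big\|^2+C\delta\|F\|\le C\delta\|F\|,
$$

and so $\|F\|\le C\delta t$. Since $\delta t_*\to0$, the condition $\|F\|\le1$ persists up to $t_*$. Integrating (S6) now gives $X=R+O(\delta t_*^2)$.

Finally, $W_1=(P+Q)V^T$ and $W_2=U(P-Q)^T$. By (S3) and (S5),

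$$
W_i(t)=\overline W_i(t)+O(\delta t_*^2)\qquad(i=1,2,\;\;0\le t\le t_*). \tag{S7}
$$

This proves (4) through all $k$ transitions. It remains to check that the weights do not drift afterwards.

### Staying in place after learning

Write $\theta=(W_1,W_2)$, and let $\theta_*=(R\sqrt{S_k}\,V_k^T,\;U_k\sqrt{S_k}\,R^T)$, which does not depend on $\epsilon$. For $t\ge t_*$,

$$
0\le s_\alpha-a_\alpha\le s_\alpha^2e^{-2s_\alpha t}/a_\alpha^0=O(\epsilon^2),
$$

so the decoupled trajectory stays within $O(\epsilon^2)$ of $\theta_*$. Put $\ell=L(\theta)-L(\theta_*)$ and $g=\|\nabla L(\theta)\|$, so that $g^2=\|W_2^T\Delta\|^2+\|\Delta W_1^T\|^2$.

**Lemma.** *On some ball about $\theta_*$, we have $\ell\ge0$ and $\ell^{3/4}\le Cg$.*

Along the flow, $\dot\ell=-g^2$ and $\|\dot\theta\|=g$. Inside the ball, the flow is at rest if $\ell=0$, and otherwise the lemma gives

$$
\|\dot\theta\|\le-4C\,\tfrac d{dt}\ell^{1/4}.
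$$

Since $\theta_*$ is a local minimum, $\ell=O(\|\theta-\theta_*\|^2)$. By (S7), the length of the path from time $t_*$ until any exit from the ball is therefore at most $4C\ell(t_*)^{1/4}=O(\delta^{1/2}t_*)$. For small $\epsilon$ this is too short to reach the boundary. Hence

$$
\theta(t)=\theta_*+O(\delta^{1/2}t_*)=\theta_*+O(\delta^{1/3})\qquad\text{for all }t\ge t_*.
$$

Together with (S7), this proves (b). ∎

*Proof of the lemma when $N_2\ge r$.* Here $\Delta=0$ at $\theta_*$, so $\ell=L\ge0$. Let $\sigma$ be the largest singular value of $\Delta$, with unit singular vectors $u,v$. Put $x=W_1v$, $y=W_2^Tu$ and $\rho^2=\|x\|^2+\|y\|^2$. Then $g\ge\sigma\rho$, and

$$
\Sigma v=\sigma u+W_2x,\qquad \Sigma^Tu=\sigma v+W_1^Ty.
$$

With $\Sigma^+$ the pseudoinverse, it follows that

$$
\sigma=u^T\Delta v=(\Sigma^Tu)^T\Sigma^+(\Sigma v)-y^Tx\le C(\sigma^2+\rho^2).
$$

Near $\theta_*$ we have $C\sigma\le\frac12$, so $\sigma\le2C\rho^2$ and $\sigma^3\le2Cg^2$. Since $\ell\le N\sigma^2/2$, the claim follows.

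*Proof of the lemma when $N_2<r$.* Near $\theta_*$, the matrix $W_2$ has full column rank $k$ and a bounded pseudoinverse. The orthogonal projector $\Pi$ onto its range is therefore continuous, and $\Pi\Delta=O(g)$. Let $\Pi_*=U_kU_k^T$ and $G=\Sigma\Sigma^T$. From $\Delta=\Pi\Delta+(I-\Pi)\Sigma$ we get

$$
2\ell=\|\Pi\Delta\|^2+\operatorname{tr}\big((\Pi_*-\Pi)G\big). \tag{S8}
$$

This is nonnegative, since in an eigenbasis of $G$ the diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $k$.

Next, substitute $\Delta=(I-\Pi)\Sigma+O(g)$ and $W_2W_1=\Pi\Sigma+O(g)$ into $\Delta(W_2W_1)^T=O(g)$. This gives $(I-\Pi)G\Pi=O(g)$, and subtracting the transpose gives $G\Pi-\Pi G=O(g)$. Split $\Pi$ into blocks according to the distinct eigenvalues of $G$. Then $\Pi_{ij}=O(g)$ for $i\ne j$, so

$$
\Pi_{ii}-\Pi_{ii}^2=\sum_{j\ne i}\Pi_{ij}\Pi_{ji}=O(g^2).
$$

Each eigenvalue of $\Pi_{ii}$ is thus within $O(g^2)$ of $0$ or $1$, and $\operatorname{tr}\Pi_{ii}$ is within $O(g^2)$ of an integer. By continuity, on a small enough ball that integer is $\operatorname{tr}(\Pi_*)_{ii}$. Since $G$ is scalar on each block, (S8) gives $\ell=O(g^2)$, which implies the claim because $g$ is bounded on the ball. ∎

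## References

1. A. M. Saxe, J. L. McClelland, S. Ganguli. A mathematical theory of semantic development in deep neural networks. arXiv:1810.10531, 2018.
2. A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014. arXiv:1312.6120.
3. K. Fukumizu. Effect of batch learning in multilayer neural networks. ICONIP, 1998.
4. L. Braun, C. C. J. Dominé, J. E. Fitzgerald, A. M. Saxe. Exact learning dynamics of deep linear networks with prior knowledge. NeurIPS, 2022.
5. C. C. J. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. ICLR, 2025.
6. H. Min, R. Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344, 2025.
7. S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864, 2026.
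8. T. Ye, S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289, 2021.
9. L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839, 2022.
10. J. B. Simon, M. Knutins, L. Ziyin, D. Geisz, A. J. Fetterman, J. Albrecht. On the stepwise nature of self-supervised learning. ICML, 2023.
11. S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. arXiv:1806.00900, 2018.
12. J. H. Wilkinson. Convergence of the LR, QR, and related algorithms. *Computer Journal* 8:77–84, 1965.
13. Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis* 8:358–364, 1971.
14. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
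15. P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55:573–577, 2006.
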